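\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{note}{Notations}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{hypothesis}{Assumption}

\newcommand{\X}{\overline{X}}
\newcommand{\Pb}{\overline{\Psi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathbf{D}_\ell}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Decoupling a Time-Varying Autoregressive Poisson Model for Near-Oracle Data-Driven Reproduction Number Estimation}
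\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating a reproduction number is an inverse problem whose forward operator, the infectiousness, is built from the noisy counts themselves. This work shows that this dependence can be almost entirely removed after the data have been collected. The model is the Poisson renewal model without imported cases, with a known constant scale and a known finite serial interval with positive weights. The reproduction number is any deterministic sequence of length $T$ lying between two positive constants. A simple randomization keeps a fraction at least $e^{-2\eps}$ of the infectiousness at every time, and returns counts that are within $O(\eps^{-2}\log^5T)$, in Kullback--Leibler divergence, of independent Poisson counts with a given design. The bound is uniform in the initial count and in the noise level, and allows for exponential growth and extinction. For thinning procedures of this kind, a cost of order $\log T$ cannot be avoided in the worst case. Two oracle inequalities follow, with leading constants arbitrarily close to one and polylogarithmic remainders. The first selects among arbitrary bounded estimators trained on the thinned counts. The second concerns the box-constrained piecewise linear penalized likelihood estimator and the infectiousness-weighted squared error. It shows that, on any finite grid, a data-driven regularization parameter matches the one chosen with the full data and the ground truth.
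\end{abstract}

\tableofcontents

\section{Introduction}

\noindent\textbf{Context.}
In the renewal model of epidemiology~\cite{cori}, the number $Y_t$ of new infections at time $t$ is, given the past, a Poisson variable of mean $\X_t\Psi_t$. The infectiousness, or memory term, $\Psi_t=\sum_s\psi_sY_{t-s}$ is a weighted average of recent counts, and the reproduction number $\X_t$ is unknown. Penalized likelihood methods~\cite{abry,pascal22,liu} estimate the whole sequence $\X$ from a single epidemic curve. Their accuracy depends on a regularization parameter $\lambda$, whose ideal value minimizes the distance to the ground truth. The practical question is whether one can do as well as this ideal choice from the data alone.

Pascal and Vaiter~\cite{pv} pointed out what separates this question from its counterpart in ordinary inverse problems: the operator $x\mapsto(x_t\Psi_t)_t$ depends on the observations. The dependence is as strong as it can be, since $\Psi_1,\dots,\Psi_T$ determine $Y_1,\dots,Y_{T-1}$. In particular, a count that is left out of the likelihood is not really held out, because it is still present in the later memory terms.

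\medskip
\noindent\textbf{Related works.}
The closest work is~\cite{pv}, which selects $\lambda$ by minimizing a Stein-type risk estimate. Its analysis concerns the expectation of the criterion at fixed $\lambda$, as the noise level tends to zero. The selected estimator is assessed by simulation. Other reproduction number estimators are tuned by cross-validation over time points~\cite{liu,goldwasser}. No oracle inequality seems to be known for any of these rules under the renewal model. For time-varying autoregressions, Richter and Dahlhaus~\cite{rd} prove the asymptotic optimality of cross-validated bandwidths under local stationarity and smoothness, and Giraud, Roueff and Sanchez-Perez~\cite{grs} aggregate causal predictors. Epidemics that grow exponentially or die out are not locally stationary, and penalized likelihood estimators are not causal.

Much more is available for independent observations. Bellec and Zhang~\cite{bz} prove oracle inequalities for Lipschitz estimators tuned by Stein's unbiased risk estimate in Gaussian noise. Binomial thinning splits independent Poisson counts into independent training and validation samples~\cite{leiner,olt}. Thinning has also been used to tune spectral estimators of Hawkes processes~\cite{mhc}, but for self-exciting data the two thinned parts are dependent.

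The present work borrows two tools from adaptive data analysis. One is the control of selection bias by mutual information~\cite{rz,xr}. The other is the binary tree mechanism of differential privacy~\cite{dnpr,css}. Neel and Roth~\cite{nr} used this mechanism to limit the bias of data gathered by a bandit algorithm, by modifying the algorithm that gathers them. An epidemic cannot be modified in this way, and the randomization below is applied afterwards. That this suffices is a consequence of the branching structure of the model.

\medskip
\noindent\textbf{Contributions and outline.}
Section~\ref{sec:model} describes the model. The serial interval is finite, known and positive, the scale is known and constant, there are no imported cases, and $\X$ is deterministic with values in an interval $[a,b]\subset(0,\infty)$. Nothing is assumed about the smoothness of $\X$, the size of the counts or the survival of the epidemic.

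Section~\ref{sec:decoupling} contains the decoupling result, Theorem~\ref{thm:decoupling}. The memory terms are blurred into exposures $w_t\in[e^{-2\eps}\Psi_t,\Psi_t]$, and the counts are thinned accordingly. Given the \emph{entire} vector $w$, the thinned counts are independent Poisson variables of means $\X_tw_t$, up to a mean Kullback--Leibler divergence $O(\eps^{-2}\log^5T)$. Exponential inequalities proved for a fixed design therefore yield bounds in the autoregressive model, at this additive cost. Proposition~\ref{prop:lower} shows that the cost of such a thinning can be of order $\log T$, however $w$ is chosen.

Section~\ref{sec:selection} deduces a hold-out oracle inequality for arbitrary bounded estimators trained on the thinned counts (Theorem~\ref{thm:holdout}). Section~\ref{sec:linear} then answers the tuning question for the estimator $\widehat X(\lambda)$ of~\cite{abry,pv}, constrained to a box. For the error $\Loss_1(x)=\sum_t\Psi_t(x_t-\X_t)^2$, any grid $\Lambda$ of $K$ values and any small $\eta>0$, Theorem~\ref{thm:oracle} provides a data-driven $\widehat\lambda$ such that
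\[
\E\,\Loss_1\big(\widehat X(\widehat\lambda)\big)\le(1+C\eta)\,\E\min_{\lambda\in\Lambda}\Loss_1\big(\widehat X(\lambda)\big)+C_\eta\big(\log^8T+\log T\log K\big).
\]
Both sides involve the estimator computed from the full data, and the minimum is inside the expectation. The proofs are gathered in the appendices.

\begin{note}
$\Poi(\mu)$ is the Poisson law of mean $\mu$, $\KL$ the Kullback--Leibler divergence and $I(\cdot\,;\cdot)$ the mutual information. For positive weights $v$, $\|x\|_v^2=\sum_tv_tx_t^2$. The Euclidean norm is $\|\cdot\|$ and $\odot$ is the entrywise product. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $a,b,\psi$ and, when estimators are involved, on the bounds $a_0,b_0$ introduced below.
\end{note}

\section{Time-varying autoregressive Poisson model}
\label{sec:model}

\subsection{Observation model}

The model is the linear scaled Poisson model of~\cite{pv}, with constant scale $\alpha>0$:
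\begin{equation}\label{eq:model}
Y_t\mid Y_1,\dots,Y_{t-1}\sim\alpha\,\Poi\Big(\frac{\X_t\Psi_t}{\alpha}\Big),\qquad \Psi_1=Y_0,\qquad\Psi_t=\sum_{s=1}^{\min(\tau,t-1)}\psi_sY_{t-s}\quad(t\ge2).
\end{equation}
It is observed for $t=1,\dots,T$.

\begin{hypothesis}\label{hyp}
The horizon satisfies $T\ge3$. The scale $\alpha$ and the initial state $Y_0\ge\alpha$ are known and deterministic. The weights $\psi_1,\dots,\psi_\tau$ are known, positive and sum to one. The unknown sequence $\X$ is deterministic and $0<a\le\X_t\le b$ for all $t$.
\end{hypothesis}

Dividing all counts by $\alpha$ gives the same model with scale one and initial state $Y_0/\alpha\ge1$. \emph{From now on $\alpha=1$.} No constant below depends on $Y_0$, so the results hold uniformly in the noise level.

Put $\psi_*=\min_s\psi_s$, $\Pb_t=\E\Psi_t$ and
\[
T_*=\max\{t\le T:\Psi_t>0\}.
\]
If $\Psi_t=0$, then $Y_t$ and all later counts and memory terms vanish. Hence $\Psi_t\ge\psi_*$ for $t\le T_*$, and the data contain no information on $\X_t$ for $t>T_*$. All estimators are computed and evaluated on $\{1,\dots,T_*\}$.

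\subsection{Variational estimators}

Fix $0<a_0<a$, $b_0>b$ and an integer $\ell\ge1$. Let $\D$ be the matrix of finite differences of order $\ell$ on $\R^n$, which has no rows if $n\le\ell$. For counts $y\in\mathbb N^n$, exposures $e\in(0,\infty)^n$ and $\lambda\ge0$, let
\begin{equation}\label{eq:estimator}
\widehat x(y,e;\lambda)\in\operatorname*{Argmin}_{x\in[a_0,b_0]^n}\ \sum_{t=1}^n(e_tx_t-y_t\log x_t)+\lambda\|\D x\|_1
\end{equation}
be any measurable choice of minimizer. The full-data estimator is $\widehat X(\lambda)=\widehat x(Y,\Psi;\lambda)$, with $n=T_*$. For $\ell=2$ this is the piecewise linear estimator of~\cite{abry,pv}, with the positivity constraint replaced by a box.

For $q\in\{0,1,2\}$, the error of an estimate $x$ is
\begin{equation}\label{eq:loss}
\Loss_q(x)=\frac{\sum_{t\le T_*}\Psi_t^q\,(x_t-\X_t)^2}{\max_{t\le T_*}\Psi_t^{q-1}}.
\end{equation}
For $q=0$ and $q=2$ the numerators are the estimation and prediction errors of~\cite{pv} on $\{1,\dots,T_*\}$. The denominator is the order of the largest variance that one time step contributes for the raw estimator $Y_t/\Psi_t$. For $q=1$ the denominator is one, and each time step is weighted, up to constants, by its Fisher information. On this scale, the raw estimator has an expected error of order $\E T_*$.

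\section{Decoupling the memory from the noise}
\label{sec:decoupling}

\subsection{General framework}

Let $N=(N_1,\dots,N_T)$ be independent Poisson processes on $\R_+$, where $N_t$ has rate $\X_t$. Setting recursively $Y_t=N_t(\Psi_t)$ realizes Model~\eqref{eq:model}. For a deterministic vector $v$, the variables $N_t(v_t)$ are independent with laws $\Poi(\X_tv_t)$, and form an ordinary fixed design problem.

Since $\{Y=y\}=\bigcap_t\{N_t(\Psi_t(y))=y_t\}$, given $Y$ the points of $N_t$ in $[0,\Psi_t]$ are independent and uniform, independently across $t$. Suppose that $w\le\Psi$ is computed from $Y$ and external randomness. Then, given $(Y,w)$, the counts $N_t(w_t)$ are independent with laws $\mathrm{Bin}(Y_t,w_t/\Psi_t)$, and they can be simulated without knowing $\X$. The aim is to find $w$ which is close to $\Psi$ but nearly independent of $N$. A fixed multiple of $\Psi$ will not do, as it reveals the counts.

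\subsection{Fluctuations of the memory terms}

The logarithm of $\Psi_t$ is noisy when counts are low. The next two results show that no admissible $\X$ can keep the epidemic at low counts for long. The first is a small-value estimate which is uniform in $\X$. Related generating function methods for branching processes in varying and random environments can be found in~\cite{kersting,bb}.

\begin{lemma}\label{lem:small}
Under Assumption~\ref{hyp}, there is $\kappa\in(0,1]$, depending only on $a,b,\psi$, such that
$\PP(0<\Psi_n\le\delta\Pb_n)\le C\delta^\kappa$ for all $n\le T$ and $\delta>0$.
\end{lemma}

For $t\ge1$, let $t^-=t-2^j$, where $2^j$ is the largest power of two dividing $t$. For $g\in\R^n$, with the convention $g_0=0$, define the dyadic energy
\[
\mathcal Q(g)=\sum_{t=1}^n(g_t-g_{t^-})^2 .
\]

\begin{proposition}\label{prop:fluct}
Under Assumption~\ref{hyp}, let $h_t=\log(\Psi_t/\Pb_t)$ for $t\le T_*$. Then
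\[
\text{(i)}\quad\E\sum_{t\le T_*}\frac1{\Psi_t}\le C\log T,\qquad\qquad\text{(ii)}\quad\E\,\mathcal Q(h)\le C\log^3T .
\]
\end{proposition}

\begin{proof}
Both results are proved in Appendix~\ref{app:fluct}.
\end{proof}

\subsection{A decoupling theorem}

Proposition~\ref{prop:fluct} says that the random part of $\log\Psi$ has small dyadic energy. It can thus be hidden by a Gaussian noise whose density is governed by $\mathcal Q$. This is the noise of the binary tree mechanism~\cite{dnpr,css}.

\begin{definition}[Decoupled observations]\label{def:decoupled}
Let $\eps\in(0,1/10]$, $J=1+\lfloor\log_2T\rfloor$ and $s^2=\eps^2/(2J\log(4T))$.
\begin{enumerate}
\item Set $G_0=0$ and $G_t=G_{t^-}+s\gamma_t$ for $t\le T_*$, where the $\gamma_t$ are fresh independent standard Gaussian variables. Redraw the whole vector until $\max_t|G_t|\le\eps$.
\item Set $w_t=\Psi_t\exp(G_t-\eps)$ for $t\le T_*$.
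\item Draw independently $Y'_t\sim\mathrm{Bin}(Y_t,w_t/\Psi_t)$ for $t\le T_*$.
\end{enumerate}
\end{definition}

The construction uses neither $\X$ nor $a,b$. Each draw in the first step is accepted with probability at least $1/2$. The exposures always satisfy
\begin{equation}\label{eq:sandwich}
e^{-2\eps}\Psi_t\le w_t\le\Psi_t,\qquad t\le T_* .
\end{equation}
In particular $w$ belongs to $\mathcal W=\bigcup_{n=1}^T[4\psi_*/5,\infty)^n$. Note that $w$ determines its own length $T_*$. The distance from $(Y',w)$ to a fixed design problem is measured by
\begin{equation}\label{eq:cost}
\mathcal K=\E\ \KL\Big(\mathrm{Law}(Y'\mid w)\ \Big\|\ \bigotimes_{t\le T_*}\Poi(\X_tw_t)\Big).
\end{equation}

\begin{theorem}[Decoupling]\label{thm:decoupling}
Under Assumption~\ref{hyp}, let $(Y',w)$ be as in Definition~\ref{def:decoupled} and $\Info=I(w;N)$. Then
\[
\mathcal K\le\Info\le C\eps^{-2}\log^5T .
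\]
Moreover, let $F$ be measurable and bounded below, with $\E\,e^{F(\omega,N)}\le A$ for every deterministic $\omega\in\mathcal W$. Then
\begin{equation}\label{eq:transfer}
\E\,F(w,N)\le\Info+\log A .
\end{equation}
\end{theorem}

The cost cannot be bounded independently of $T$.

\begin{proposition}\label{prop:lower}
Let $\tau=1$, $\X\equiv1$, $Y_0=\lceil\sqrt T\rceil$ and $\eps\le1/10$. Let $w$ be any random vector of length $T_*$ satisfying~\eqref{eq:sandwich}, and let $Y'$ be obtained by the third step of Definition~\ref{def:decoupled}. Then $\mathcal K\ge c\log T$ for all $T\ge T_0$, where $c>0$ and $T_0$ are absolute constants.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:decoupling} and Proposition~\ref{prop:lower} are proved in Appendix~\ref{app:decoupling}.
\end{proof}

\begin{remark}[Imported cases]
Theorem~\ref{thm:decoupling} does not hold for every Poisson autoregression. Take $\X\equiv1$, $\Psi_1=1$ and $\Psi_t=1+Y_{t-1}/2$. If~\eqref{eq:sandwich} holds with $\eps\le1/10$, then $w_{t+1}$ reveals whether $Y_t=0$, in which case $Y_t'=0$. Since $\PP(Y_t=0)\ge e^{-2}$, one gets $\mathcal K\ge\E\sum_{t<T}w_t\ind\{Y_t=0\}\ge cT$. A permanent inflow of cases keeps the counts low without extinction, which Proposition~\ref{prop:fluct} rules out in Model~\eqref{eq:model}.
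\end{remark}

\section{Data-driven hyperparameter selection}
\label{sec:selection}

\subsection{Selection strategy}

The decoupled observations are now split as if they were independent~\cite{leiner,olt}. Put $v=(1-\eps)w$, draw independently $Y^{\rm tr}_t\sim\mathrm{Bin}(Y_t',1-\eps)$, and let $Y^{\rm va}=Y'-Y^{\rm tr}$. In terms of the Poisson processes, one may take
\begin{equation}\label{eq:split}
Y_t^{\rm tr}=N_t(v_t),\qquad Y_t^{\rm va}=N_t(w_t)-N_t(v_t).
\end{equation}

An \emph{estimation rule} is a measurable map which sends counts and exposures of any length $n\le T$ to a vector in $[0,b_0]^n$. Given rules $\mathcal A_1,\dots,\mathcal A_K$ and $q\in\{0,1,2\}$, compute $x^k=\mathcal A_k(Y^{\rm tr},v)$ and select
\begin{equation}\label{eq:select}
\widehat k\in\operatorname*{Argmin}_{1\le k\le K}\ \sum_{t\le T_*}\nu_t\Big(x_t^k-\frac{Y_t^{\rm va}}{\eps w_t}\Big)^2,\qquad\nu_t=\frac{w_t^q}{\max_{r}w_r^{q-1}} .
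\end{equation}

\subsection{An oracle inequality for arbitrary estimation rules}

\begin{theorem}\label{thm:holdout}
Under Assumption~\ref{hyp}, for any $K$ estimation rules, $q\in\{0,1,2\}$ and $\eps\in(0,1/10]$,
\[
\E\,\Loss_q\big(x^{\widehat k}\big)\le(1+C\eps)\,\E\min_{k\le K}\Loss_q(x^k)+C\eps^{-4}\log^5T+C\eps^{-2}\log K .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:holdout}.
\end{proof}

The rules need not be continuous, stable or causal. The list may mix sliding window estimators~\cite{cori} of several widths, posterior means and nonconvex variational estimators, each truncated to $[0,b_0]$. As usual for hold-out, the benchmark is the best rule on the training sample. Here this sample retains a fraction at least $1-3\eps$ of the exposure at every time.

\section{Application to piecewise linear estimation}
\label{sec:linear}

\subsection{Comparison with the ground truth oracle}

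For the variational estimator~\eqref{eq:estimator}, the benchmark can be replaced by the best full-data estimate. Let $\Lambda\subset\R_+$ be a fixed grid of $K$ values and let $\eta>0$. Set
\begin{equation}\label{eq:eps}
\eps=\eta^2/\log T .
\end{equation}
Apply~\eqref{eq:select} with $q=1$ to the rules $\widehat x(\cdot,\cdot\,;\lambda)$, $\lambda\in\Lambda$, and call $\widehat\lambda$ the selected value. The final estimate $\widehat X(\widehat\lambda)$ is computed from the original counts and memory terms.

\begin{theorem}\label{thm:oracle}
There are $\eta_0\in(0,1/4]$ and $C$, depending only on $a,b,a_0,b_0,\psi$, with the following property. Under Assumption~\ref{hyp}, for every order $\ell\ge1$, every grid $\Lambda$ of $K$ values and every $\eta\in(0,\eta_0]$,
\[
\E\,\Loss_1\big(\widehat X(\widehat\lambda)\big)\le(1+C\eta)\,\E\min_{\lambda\in\Lambda}\Loss_1\big(\widehat X(\lambda)\big)+C\eta^{-7}\log^8T+C\eta^{-3}\log T\,\log K .
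\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

The proof shows that, for all $\lambda\in\Lambda$ at once, the errors of the training estimate and of the full-data estimate are close to the same number. This number is the mean error in a Gaussian denoising problem with weights $v$. The approximation is established for deterministic $v$, with exponential tails, and~\eqref{eq:transfer} carries it over to the observed $v$. The price of replacing Poisson noise by Gaussian noise is governed by $\sum_t1/\Psi_t$, so Proposition~\ref{prop:fluct} removes the need for large counts.

\subsection{Discussion}

Consider a sequence of problems with $T\to\infty$ and fixed $a,b,a_0,b_0,\psi$, in which $\X$, $Y_0$ and $\Lambda$ vary freely subject to $\log K\le\log^7T$. With $\eta=1/\log\log T$, the remainder in Theorem~\ref{thm:oracle} is $o(\log^9T)$. Therefore
\[
\frac{\E\,\Loss_1(\widehat X(\widehat\lambda))}{\E\min_{\lambda\in\Lambda}\Loss_1(\widehat X(\lambda))}\longrightarrow1
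\]
as soon as the denominator is at least $\log^9T$. This covers every nonparametric regime in which the oracle error grows as a power of $T$, however small the power. The procedure needs one fit per grid value and one final fit, and no derivative of the estimator.

The constants and the powers of $\log T$ have not been optimized, and the constants deteriorate for long serial intervals with small weights. The bounds describe the dependence on $T$, $K$ and the noise level. They are not numerically informative at horizons of a few hundred steps.

\section{Conclusion and perspectives}

Under Assumption~\ref{hyp}, a single epidemic curve can be turned into a fixed design Poisson sample, by giving up an arbitrarily small fraction of the exposure and paying a polylogarithmic divergence. As a consequence, bounded estimators can be compared by hold-out. For the weighted error $\Loss_1$, the box-constrained piecewise linear estimator can be tuned on any finite grid almost as well as if the ground truth were known.

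Several questions remain. For fixed $\eps$, the worst-case decoupling cost lies between $\log T$ and $\log^5T$, and its exact order is open. The comparison with the full-data oracle is proved only for $\Loss_1$; for $\Loss_0$ and $\Loss_2$ the benchmark is that of Theorem~\ref{thm:holdout}. Unknown serial intervals, unknown scales and reporting errors are not covered.

\appendix

\section{Fluctuations of the memory terms}
\label{app:fluct}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
The case $n=1$ is trivial, so let $n\ge2$. Put $\psi_s=0$ for $s>\tau$. For $z>0$, define by backward recursion
\[
y_t=z\psi_{n-t}+\sum_{u=t+1}^{n-1}\psi_{u-t}\X_u(1-e^{-y_u})\quad(1\le t<n),\qquad\phi(z)=Y_0\X_1(1-e^{-y_1}).
\]
Integrating out $Y_{n-1},\dots,Y_1$ in turn gives $\E e^{-z\Psi_n}=e^{-\phi(z)}$.

A \emph{path} $\pi$ is a sequence $1=t_0<\dots<t_k<t_{k+1}=n$ with steps at most $\tau$. Its weight is $A_\pi=Y_0\prod_{i=0}^k\X_{t_i}\psi_{t_{i+1}-t_i}$. Let $g(y)=(1-e^{-y})/y$. Unfolding the recursion and its derivative in $z$ yields
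\[
\Pb_n=\sum_\pi A_\pi,\qquad\phi(z)=z\sum_\pi A_\pi\prod_{i=0}^kg(y_{t_i}),\qquad\phi'(z)=\sum_\pi A_\pi\prod_{i=0}^ke^{-y_{t_i}} .
\]

Suppose $z\le1/\psi_*$, so that $y_t\le1/\psi_*+b$ for all $t$. For $t<u\le t+\tau$ with $u<n$, one then has $y_t\ge a\psi_*(1-e^{-y_u})\ge cy_u$. Each $u<n$ lies in some $[t_i,t_{i+1})$. Hence, with $S=\sum_{t<n}y_t$, every path satisfies $\kappa S\le\sum_{i=0}^k y_{t_i}\le S$, for some $\kappa\in(0,1]$ depending only on $a,b,\psi$. By Jensen's inequality $g(y)\ge e^{-y/2}$, and so $e^{-y}\le g(y)e^{-y/2}$. It follows that
\[
z\phi'(z)\le e^{-\kappa S/2}\phi(z),\qquad\phi(z)\ge z\Pb_ne^{-S/2}.
\]
Eliminating $S$ gives
\[
\E\big[z\Psi_ne^{-z\Psi_n}\big]=z\phi'e^{-\phi}\le\phi^{1+\kappa}e^{-\phi}\,(z\Pb_n)^{-\kappa}\le(z\Pb_n)^{-\kappa}.
\]
With $z=1/x$, this shows that $\PP(x/2<\Psi_n\le x)\le2e\,(x/\Pb_n)^\kappa$ for $x\ge\psi_*$. For $x<\psi_*$ the probability is zero. Summing over $x=2^{-j}\delta\Pb_n$, $j\ge0$, concludes the proof.
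\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluct}]
\emph{Step 1: a martingale comparable to $\Psi/\Pb$.}
Define $\Psi_{T+1}$ by~\eqref{eq:model}. Let $m_t=\E Y_t=\X_t\Pb_t$ and $I_t=\{\max(1,t-\tau+1),\dots,t\}$. For $t\ge2$ and $r\in I_{t-1}$ one has $m_t\ge a\psi_*m_r$. Consequently $m_t\le b\max_{r\in I_{t-1}}m_r\le Cm_{t-1}$, and consecutive means are comparable. There is thus $p\in(0,1)$, depending only on $a,b,\psi$, such that
\[
p_{t,r}:=\psi_{t-r}m_r/\Pb_t\ge p,\qquad2\le t\le T+1,\ r\in I_{t-1}.
\]
These numbers sum to one in $r$. Put $U_t=\Psi_t/\Pb_t$ and $V_t=Y_t/m_t$. Let $\theta_t=Y_t/(\X_t\Psi_t)-1$ for $t\le T_*$, and $\theta_t=0$ afterwards. Then $U_1=1$ and
\begin{equation}\label{eq:avg}
U_t=\sum_{r\in I_{t-1}}p_{t,r}V_r\quad(t\ge2),\qquad V_t=U_t+U_t\theta_t .
\end{equation}

Consider the decreasing Markov chain which jumps from $t$ to $r$ with probability $p_{t,r}$ and stops at $1$. Start it from $T+1$. For $1\le t\le T$ and $r\in I_t$, let $\omega_{t,r}$ be the probability that its first position not exceeding $t$ is $r$. The chain visits $t+1$ with probability at least $p$: it either starts there, or passes through $\{t+2,\dots,t+1+\tau\}$. Hence $\omega_{t,r}\ge p^2$. Define
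\[
M_0=1,\qquad M_t=\sum_{r\in I_t}\omega_{t,r}V_r .
\]
For $t\ge2$ and $r\in I_{t-1}$ one has $\omega_{t-1,r}=\omega_{t,r}+\omega_{t,t}p_{t,r}$, with $\omega_{t,r}=0$ if $r\notin I_t$. With~\eqref{eq:avg} this gives $M_t-M_{t-1}=\omega_{t,t}U_t\theta_t$, which also holds for $t=1$. So $M$ is a nonnegative martingale. Both $U_{t+1}$ and $M_t$ are averages of $(V_r)_{r\in I_t}$ with weights at least $p^2$. Therefore
\begin{equation}\label{eq:compare}
p^2M_t\le U_{t+1}\le p^{-2}M_t,\qquad c|\theta_t|\le|M_t/M_{t-1}-1|\le C|\theta_t|,
\end{equation}
the second pair of inequalities being valid for $t\le T_*$.

\emph{Step 2: increments of $\log M$.}
Let $(r_k,t_k]$ be disjoint deterministic integer intervals in $(0,T]$. Put $\Delta_k=\log(M_{t_k}/M_{r_k})$ if $t_k<T_*$, and $\Delta_k=0$ otherwise. The claim is that
\begin{equation}\label{eq:increments}
\E\sum_k\min(\Delta_k^2,1)\le C\log T,\qquad\E\sum_k\Delta_k^2\le C\log^2T .
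\end{equation}
One may assume that the intervals partition $(0,T]$. Let $B=\max_{0\le t<T_*}|\log M_t|$. Lemma~\ref{lem:small}, \eqref{eq:compare} and Markov's inequality give $\PP(B>x)\le CTe^{-\kappa x}$ for all $x>0$. Fix $x=(3/\kappa)\log T$. Since $\sum_k\Delta_k^2\le4TB^2$, the event $\{B>x\}$ contributes at most $C$ to both expectations.

Let $\widetilde M=M+e^{-x}$ and $\widetilde\Delta_k=\log(\widetilde M_{t_k}/\widetilde M_{r_k})$, so that $\E e^{\widetilde\Delta_k}=1$. The elementary inequality $e^y-1-y\ge y^2/(2+|y|)$ yields
\[
\E\sum_k\frac{\widetilde\Delta_k^2}{2+|\widetilde\Delta_k|}\le-\E\sum_k\widetilde\Delta_k=\E\log\frac{\widetilde M_0}{\widetilde M_T}\le x+1 .
\]
The map $y\mapsto\log(e^y+e^{-x})$ has slope at least $1/2$ for $y\ge-x$. On $\{B\le x\}$ one thus has $|\widetilde\Delta_k|\ge|\Delta_k|/2$, and the $k$th summand on the left is at least $\Delta_k^2/(8+2|\Delta_k|)$. On the same event $|\Delta_k|\le2x$. Both bounds in~\eqref{eq:increments} follow.

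\emph{Step 3: proof of (i).}
Let $Q=\sum_{t\le T_*}\min(\theta_t^2,1)$. By~\eqref{eq:compare} and~\eqref{eq:increments} with unit intervals, $\E Q\le1+C\log T$. The event $\{t\le T_*\}=\{\Psi_t>0\}$ is determined by $Y_1,\dots,Y_{t-1}$. On this event put $\mu=\X_t\Psi_t\ge a\psi_*$. The conditional second and fourth moments of $\theta_t$ are $1/\mu$ and $3/\mu^2+1/\mu^3\le C/\mu^2$. By the Paley--Zygmund inequality, $\theta_t^2\ge1/(2\mu)$ with conditional probability at least $c$. The conditional mean of $\min(\theta_t^2,1)$ is therefore at least $c/\Psi_t$, which proves (i).

\emph{Step 4: proof of (ii).}
For $1\le t<T_*$, let $O_t=\max_{r\in I_t}V_r-\min_{r\in I_t}V_r$ and $o_t=O_t/M_t\le p^{-2}$. Put $o_0=0$. Since $|U_{t+1}-M_t|\le o_tM_t$, \eqref{eq:compare} gives
\begin{equation}\label{eq:hM}
|h_{t+1}-\log M_t|\le Co_t,\qquad0\le t<T_* .
\end{equation}
Let $t\ge1$ with $t+\tau<T_*$, and let $t<u\le t+\tau$. Iterating~\eqref{eq:avg} writes $V_u$ as the sum of two terms. The first is an average of $(V_r)_{r\in I_t}$ in which $V_t$ has weight at least $p_{u,t}\ge p$. The second is a combination of $(U_r\theta_r)_{t<r\le u}$ with coefficients in $[0,1]$. Hence
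\[
O_{t+\tau}\le(1-p)O_t+2\sum_{r=t+1}^{t+\tau}U_r|\theta_r| .
\]
Put $\beta_t=\sum_{r=t+1}^{t+\tau}|\theta_r|$. If $\beta_t$ is below a small enough constant, \eqref{eq:compare} shows that $M_r/M_t\in[1-p/2,2]$ for $t\le r\le t+\tau$, and then $o_{t+\tau}\le(1-p/2)o_t+C\beta_t$. Otherwise use $o_{t+\tau}\le p^{-2}$. In both cases
\[
o_{t+\tau}\le(1-p/2)\,o_t+C\min(\beta_t,1).
\]
Minkowski's inequality gives $\|o\|\le C+(1-p/2)\|o\|+C\sqrt Q$, and so $\E\|o\|^2\le C\log T$.

Fix $j\in\{0,\dots,J-1\}$, where $J=1+\lfloor\log_2T\rfloor$. The intervals $(t^-,t]$ of length $2^j$ are disjoint and have distinct endpoints. By~\eqref{eq:hM}, they contribute to $\mathcal Q(h)$ at most $C\|o\|^2+C\sum_k\Delta_k^2$, where the $\Delta_k$ correspond to the disjoint intervals $((t^--1)_+,t-1]$. By~\eqref{eq:increments}, this has mean at most $C\log^2T$. Summing over $j$ proves (ii).
\end{proof}

\section{Upper and lower bounds on the decoupling cost}
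\label{app:decoupling}

Both proofs use the Donsker--Varadhan inequality $\E_PF\le\KL(P\|Q)+\log\E_Qe^F$~\cite{blm}.

\begin{proof}[Proof of Theorem~\ref{thm:decoupling}]
Take $Y_t'=N_t(w_t)$. Since $\Info=\E\,\KL(\mathrm{Law}(N\mid w)\,\|\,\mathrm{Law}(N))$, the data processing inequality for the map $N\mapsto(N_t(w_t))_t$ gives $\mathcal K\le\Info$. The Donsker--Varadhan inequality, applied to the joint law of $(w,N)$ and the product of its marginals, gives~\eqref{eq:transfer}.

It remains to bound $\Info$. As $Y$ is a function of $N$, and $w$ depends on $N$ only through $Y$,
\[
\Info=I(w;Y)\le\E\,\KL\big(\mathrm{Law}(w\mid Y)\,\|\,\Pi\big)
\]
for every fixed law $\Pi$, which may depend on $\X$. Before rejection, the vector $G$ of length $n$ has density $f_n(g)\propto\exp(-\mathcal Q(g)/(2s^2))$. Each coordinate is a sum of at most $J$ independent $\mathcal N(0,s^2)$ variables. The rejection probability is thus at most $2T\exp(-\eps^2/(2Js^2))=1/2$.

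Define $\Pi$ as follows: draw $n$ uniformly in $\{1,\dots,T\}$, draw $g$ with density $f_n$, and output $(\Pb_te^{g_t-\eps})_{t\le n}$. Since $w_t=\Pb_t\exp(G_t+h_t-\eps)$, the logarithm of the density of $\mathrm{Law}(w\mid Y)$ with respect to $\Pi$, evaluated at $w$, is at most
\[
\log(2T)+\frac{\mathcal Q(G+h)-\mathcal Q(G)}{2s^2}.
\]
Given $Y$, the accepted vector $G$ is symmetric, so the cross term has mean zero. By Proposition~\ref{prop:fluct},
\[
\Info\le\log(2T)+\frac{J\log(4T)}{\eps^2}\,\E\mathcal Q(h)\le C\eps^{-2}\log^5T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $\Psi_{t+1}=Y_t\sim\Poi(\Psi_t)$, so $\Psi$ is a critical Galton--Watson process. Call $[r,u)$ a \emph{rise} if $r<u\le T_*$ and $w_u/w_r\ge2e^{-2\eps}$. By~\eqref{eq:sandwich}, every rise has $\log(\Psi_u/\Psi_r)\ge\log2-4\eps\ge1/4$. Conversely, $[r,u)$ is a rise whenever $\Psi_u\ge2\Psi_r$.

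Choose, as a function of $w$, a largest family of disjoint rises. Let $R$ be their number and $\mathcal S$ their union. For $\beta\in(0,1/2]$ put
\[
F=\sum_{t\in\mathcal S}\Big[\beta\Big(\frac{Y_t'}{w_t}-1\Big)-\frac{\beta^2}{w_t}\Big].
\]
As $\beta/w_t\le1$, the mean of $e^F$ under $\bigotimes_t\Poi(w_t)$ is at most one, and so $\mathcal K\ge\E F$. For $t\in\mathcal S$,
\[
\E[Y_t'/w_t-1\mid Y,w]=\Psi_{t+1}/\Psi_t-1\ge\log(\Psi_{t+1}/\Psi_t).
\]
With Proposition~\ref{prop:fluct}(i), this yields $\mathcal K\ge\beta\,\E R/4-C\beta^2\log T$. It suffices to prove $\E R\ge c\log T$ and then to take $\beta$ small.

Let the process run beyond $T$. The probability $q_j$ that one individual has descendants after $j$ steps satisfies $q_{j+1}=1-e^{-q_j}$. Hence $1/q_{j+1}\ge1/q_j+1/2$ and $q_j\le2/j$. Cut the trajectory into successive stages: a stage that starts from a value $y\ge1$ ends at the first exit from $(y/2,2y)$. From any state below $2y$, extinction occurs within $8y$ steps with probability at least $1/2$, so the stage has mean duration at most $16y$. Each of its steps has conditional variance at most $2y$. By optional stopping, the final value $Z$ satisfies $\E Z=y$ and $\E Z^2\le33y^2$. The Cauchy--Schwarz inequality gives $y\le y/2+\sqrt{33y^2\,\PP(Z\ge2y)}$. Thus each stage ends with a doubling with conditional probability at least $1/132$.

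Let $\mathcal E$ be the event that $\Psi_T=0$ and that $\Psi_{t+1}\ge\Psi_t/2$ whenever $\Psi_t\ge T^{1/4}$. Then
\[
\PP(\mathcal E^c)\le2Y_0/(T-1)+Te^{-T^{1/4}/8}=o(1).
\]
On $\mathcal E$, a stage that starts from $y\ge2T^{1/4}$ ends above $y/4$. Put $k_0=\lfloor(\log T)/10\rfloor$, so that $4^{-k_0}\sqrt T\ge2T^{1/4}$ for large $T$. On $\mathcal E$, the first $k_0$ stages therefore exist and end at positive values, no later than $T_*$. Those ending with a doubling are disjoint rises. Hence $\E R\ge k_0\PP(\mathcal E)/132-k_0\PP(\mathcal E^c)\ge c\log T$.
\end{proof}

\section{Selection among arbitrary estimation rules}
\label{app:holdout}

\begin{proof}[Proof of Theorem~\ref{thm:holdout}]
Use the representation~\eqref{eq:split}. Let $u^k=x^k-\X$, fix $\delta\in(0,1/4]$, and put
\[
\Delta_k=\sum_t\nu_tu_t^k\Big(\frac{Y_t^{\rm va}}{\eps w_t}-\X_t\Big),\qquad Z=\max_k\big(|\Delta_k|-\delta\|u^k\|_\nu^2\big)_+ .
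\]
Up to a term that does not depend on $k$, the criterion in~\eqref{eq:select} equals $\|u^k\|_\nu^2-2\Delta_k$. Hence $(1-2\delta)\|u^{\widehat k}\|_\nu^2\le(1+2\delta)\min_k\|u^k\|_\nu^2+4Z$.

The variable $Z$ is a function of $(w,N)$. Replace $w$ by a deterministic element of $\mathcal W$. The $Y_t^{\rm va}$ are then independent $\Poi(\eps w_t\X_t)$ variables, independent of all the $u^k$. Since $\nu_t\le w_t$, $|u^k_t|\le b_0$ and $e^y-1-y\le y^2$ for $|y|\le1$,
\[
\log\E\Big[\exp\Big(\pm\frac{\delta\eps}{b_0}\Delta_k\Big)\,\Big|\,Y^{\rm tr}\Big]\le\sum_t\eps w_t\X_t\Big(\frac{\delta\nu_tu_t^k}{b_0w_t}\Big)^2\le\frac{\delta^2\eps}{b_0}\|u^k\|_\nu^2 .
\]
So $\E\exp(\delta\eps Z/b_0)\le2K+1$ for every deterministic $w$. For the actual $w$, \eqref{eq:transfer} bounds $\E Z$ and gives
\begin{equation}\label{eq:holdout}
\E\|u^{\widehat k}\|_\nu^2\le(1+8\delta)\,\E\min_k\|u^k\|_\nu^2+\frac{8b_0}{\delta\eps}\big(\Info+\log(2K+1)\big).
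\end{equation}
By~\eqref{eq:sandwich}, the weights $\nu_t$ and those of $\Loss_q$ agree up to a factor in $[e^{-4\eps},e^{4\eps}]$. Taking $\delta=\eps$ and applying Theorem~\ref{thm:decoupling} completes the proof.
\end{proof}

\section{Comparison with the full-data oracle}
\label{app:oracle}

Throughout this appendix $\eps=\eta^2/\log T$ and $\eta\le\eta_0$, where the constant $\eta_0$ is decreased as needed. A nonnegative variable $Z$ is called \emph{sub-Gaussian} if $\E e^{cZ^2}\le C$. The sum of a bounded number of such variables is sub-Gaussian, whatever their dependence. By Gaussian concentration~\cite{blm}, $|\varphi(\zeta)-\E\varphi(\zeta)|$ is sub-Gaussian when $\varphi$ is $C$-Lipschitz and $\zeta$ is a standard Gaussian vector.

Until the last subsection, $n\le T$, $\lambda\ge0$ and $v\in[\psi_*/2,\infty)^n$ are deterministic, and $\X$ is restricted to its first $n$ coordinates.

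\subsection{A Gaussian denoising problem}

Let $\mathcal R(x)=\lambda\|\D x\|_1$ on $[a_0,b_0]^n$ and $\mathcal R(x)=+\infty$ elsewhere. Put $\sigma_t=\sqrt{v_t/\X_t}$. For $z\in\R^n$ define
\[
H(z)=\max_{x\in[a_0,b_0]^n}\Big\{\langle z,\sigma\odot(x-\X)\rangle-\sum_tv_t(x_t-\X_t\log x_t)-\mathcal R(x)\Big\}.
\]
Let $x(z)$ be the maximizer and $f(z)=\sigma\odot(x(z)-\X)$. Write $\varphi$ for the sum $\sum_tv_t(x_t-\X_t\log x_t)$, viewed as a function of $\sigma\odot(x-\X)$. Its Hessian is $\mathrm{diag}(\X_t^2/x_t^2)$, with eigenvalues in $[c,C]$ on the box. Thus $H$ is the conjugate of a $c$-strongly convex function. It is convex, its gradient is $f$, the map $f$ is $C$-Lipschitz, and
\begin{equation}\label{eq:coco}
\Gamma(z,g):=H(z+g)-H(z)-\langle f(z),g\rangle\ \ge\ c\,\|f(z+g)-f(z)\|^2 .
\end{equation}
The norms $\|\sigma\odot x\|$ and $\|x\|_v$ are equivalent up to constants. Let $\zeta,\zeta'$ be independent standard Gaussian vectors, and set
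\[
\rho=\rho(v,\lambda)=\E\|x(\zeta)-\X\|_v .
\]
Then $\big|\|x(\zeta)-\X\|_v-\rho\big|$ is sub-Gaussian, and $\E\|f(\zeta)\|^2\le C(1+\rho^2)$.

The next lemma shows that a small extra noise moves the solution by a small multiple of its error. It combines a degrees of freedom computation of the kind found in~\cite{tt,vaiter} with a union bound. The use of degrees of freedom to bound sparsity by the estimation error follows~\cite{clc}.

\begin{lemma}\label{lem:gauss}
There is a sub-Gaussian variable $Z$ such that $\sqrt{\Gamma(\zeta,2\sqrt\eps\,\zeta')}\le C\eta\rho+Z$.
\end{lemma}

\begin{proof}
\emph{Step 1: the divergence controls the number of knots.}
For a set $S$ of rows of $\D$, let $V_S=\{x:(\D x)_j=0\text{ for all }j\notin S\}$ and $k_S=\dim V_S\ge1$. Let $k(z)=k_S$ for $S$ the support of $\D x(z)$. Let $m(z)$ be the number of coordinates of $x(z)$ equal to $a_0$ or $b_0$. Each of these has $|f_t(z)|\ge c$, so $m(z)\le C\|f(z)\|^2$.

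Partition $\R^n$ into finitely many Borel cells, according to the sign vector of $\D x(z)$ and to which coordinates of $x(z)$ equal $a_0$ and which equal $b_0$. On a given cell, with support $S$, let
\[
E=\{\sigma\odot x:\ x\in V_S,\ x_t=0\text{ at the saturated coordinates}\},
\]
and let $P$ be the orthogonal projection onto $E$. Then $\dim E\ge k(z)-m(z)$, and $(\mathrm{Id}-P)f(z)$ is constant on the cell. Along the directions of $E$, the penalty is locally affine with a slope that depends only on the cell. By stationarity, $P(\nabla\varphi(f(z))-z)$ is therefore constant on the cell as well.

A Lipschitz map has zero derivative almost everywhere on a set where it is constant. So, almost everywhere on the cell, the Jacobian matrix satisfies $\nabla f=P\nabla f$ and $P\,\nabla^2\varphi\,\nabla f=P$. This means that $\nabla f=(P\,\nabla^2\varphi|_E)^{-1}P$, whose trace is at least $c\dim E$. Hence, almost everywhere, $\operatorname{div}f\ge0$ and
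\begin{equation}\label{eq:knots}
k(z)\le C\operatorname{div}f(z)+C\|f(z)\|^2 .
\end{equation}

\emph{Step 2: the risk controls the divergence.}
Let $\varsigma=\sqrt{1+4\eps}$, $d=\E\langle\zeta,f(\varsigma\zeta)\rangle$ and $R=\E\|f(\varsigma\zeta)\|^2$. Gaussian integration by parts gives $d=\varsigma\,\E(\operatorname{div}f)(\varsigma\zeta)\ge0$. By~\eqref{eq:knots}, $\E k(\varsigma\zeta)\le C(d+R)$.

Let $P_S$ be the orthogonal projection onto $\sigma\odot(V_S+\R\X)$, a space of dimension at most $k_S+1$. Then $\E\exp(\|P_S\zeta\|^2/4)\le2^{k_S}$. The rows of $\D$ are linearly independent, so at most $n^k$ sets $S$ have $k_S=k$. Therefore
\[
Z_0=\max_S\big(\|P_S\zeta\|^2-4k_S\log(4n)\big)_+
\]
satisfies $\E e^{Z_0/4}\le2$, and so $\E Z_0\le3$. The vector $f(\varsigma\zeta)$ lies in the range of $P_S$, where $S$ is the support of $\D x(\varsigma\zeta)$. By the Cauchy--Schwarz inequality,
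\[
d^2\le\big(4\log(4T)\,\E k(\varsigma\zeta)+3\big)R\le C\log T\,(d+R+1)R .
\]
It follows that $d\le C(1+R)\log T$.

\emph{Step 3: the mean of $\Gamma$.}
Let $\gamma(z)=\E\,\Gamma(z,2\sqrt\eps\zeta')=\E H(z+2\sqrt\eps\zeta')-H(z)$ and $\bar\gamma=\E\gamma(\zeta)<\infty$. The vector $\zeta+2\sqrt\eps\zeta'$ has the law of $\varsigma\zeta$. By convexity and Step 2,
\[
\bar\gamma=\E H(\varsigma\zeta)-\E H(\zeta)\le(\varsigma-1)\,d\le C\eta^2(1+R).
\]
By~\eqref{eq:coco}, $R\le2\E\|f(\zeta)\|^2+C\bar\gamma\le C(1+\rho^2+\bar\gamma)$. For small $\eta_0$ these inequalities give $\bar\gamma\le C\eta^2(1+\rho^2)$.

\emph{Step 4: concentration.}
One has $\nabla_g\Gamma(z,g)=f(z+g)-f(z)$ and $\nabla\gamma(z)=\E f(z+2\sqrt\eps\zeta')-f(z)$. By~\eqref{eq:coco} and Jensen's inequality, $\|\nabla_g\Gamma\|^2\le C\Gamma$ and $\|\nabla\gamma\|^2\le C\gamma$. So $\sqrt\Gamma$ is $C$-Lipschitz in $g$, and $\sqrt\gamma$ is $C$-Lipschitz. Apply Gaussian concentration first in $\zeta'$ given $\zeta$, then in $\zeta$:
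\[
\sqrt{\Gamma(\zeta,2\sqrt\eps\zeta')}\le\sqrt{\gamma(\zeta)}+Z_1\le\sqrt{\bar\gamma}+Z_1+Z_2,
\]
with $Z_1,Z_2$ sub-Gaussian. Step 3 concludes the proof.
\end{proof}

\subsection{Poisson counts with predictable exposures}

Let $F_\mu$ and $\Phi$ be the distribution functions of $\Poi(\mu)$ and $\mathcal N(0,1)$. The following quantile coupling inequality is a direct consequence of a theorem of Zubkov and Serov.

\begin{lemma}\label{lem:coupling}
If $\mu>0$, $y\in\mathbb N$ and $F_\mu(y-1)\le\Phi(\zeta)\le F_\mu(y)$, then $|y-\mu-\sqrt\mu\,\zeta|\le1+\zeta^2$.
\end{lemma}

\begin{proof}
For $B\sim\mathrm{Bin}(m,p)$, $0<p<1$ and $1\le k<m$, it is proved in~\cite{zs} that
\[
\PP(B\le k-1)\le\Phi\Big(\operatorname{sgn}(k-mp)\sqrt{2m\,\mathrm{kl}(k/m,p)}\Big)\le\PP(B\le k),
\]
where $\mathrm{kl}$ is the divergence between Bernoulli laws. Let $p=\mu/m$ and $m\to\infty$. This gives $F_\mu(k-1)\le\Phi(G(k))\le F_\mu(k)$ for $k\ge1$, where
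\[
G(x)=\operatorname{sgn}(x-\mu)\sqrt{2\big(x\log(x/\mu)-x+\mu\big)} .
\]
By Taylor's formula, $G(x)=(x-\mu)/\sqrt\xi$ for some $\xi$ between $x$ and $\mu$. Since $|\sqrt\xi-\sqrt\mu|\le|x-\mu|/\sqrt\xi$,
\[
x-\mu-\sqrt\mu\,G(x)=G(x)(\sqrt\xi-\sqrt\mu)\in[0,G(x)^2].
\]
The hypothesis implies $\zeta\le G(y+1)$, hence $y+1\ge\mu+\sqrt\mu\zeta$. If $y\ge2$, it also implies $\zeta\ge G(y-1)$. Then $\zeta=G(x)$ for some $x\ge y-1$, and $y-1\le\mu+\sqrt\mu\zeta+\zeta^2$. The last inequality holds for $y\le1$ too, as its right-hand side is nonnegative.
\end{proof}

\begin{lemma}\label{lem:stable}
For $t\le n$, let $e_t\in[v_t,(1+4\eps)v_t]$ be a function of $N_1,\dots,N_{t-1}$, and let $y_t=N_t(e_t)$. Put $u=\widehat x(y,e;\lambda)-\X$. For a suitable constant $C_1$, the variable $\Xi=\big(\big|\|u\|_v-\rho\big|-C_1\eta\rho\big)_+$ satisfies
\[
\E\exp(c\,\eps\,\Xi^2)\le C\exp\Big(C\sum_{t\le n}\frac1{v_t}\Big).
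\]
\end{lemma}

\begin{proof}
Enlarge the probability space with independent variables $\upsilon_t$, uniform on $[0,1]$, and $\beta_t,\beta'_t$, standard Gaussian. Let $\mathcal G_t$ be generated by $(N_r,\upsilon_r,\beta_r,\beta_r')_{r\le t}$. With $\mu_t=\X_te_t$, define $\zeta_t$ by
\[
\Phi(\zeta_t)=(1-\upsilon_t)F_{\mu_t}(y_t-1)+\upsilon_tF_{\mu_t}(y_t).
\]
Given $\mathcal G_{t-1}$, the triple $(\zeta_t,\beta_t,\beta_t')$ is standard Gaussian. In particular the $\zeta_t$ are independent. By Lemma~\ref{lem:coupling},
\[
y_t=\mu_t+\sqrt{\mu_t}\,\zeta_t+r_t,\qquad|r_t|\le A_t:=1+\zeta_t^2 .
\]
Put $\vartheta_t=e_t/v_t-1\in[0,4\eps]$ and $z_t=\sqrt{1+\vartheta_t}\,\zeta_t$.

\emph{Step 1: from Poisson to Gaussian noise.}
Write $\widehat x=\widehat x(y,e;\lambda)$, $x=x(z)$ and $d=\widehat x-x$. The optimality conditions are
\[
(y_t/\widehat x_t-e_t)_t\in\partial\mathcal R(\widehat x),\qquad(\sigma_tz_t-v_t+v_t\X_t/x_t)_t\in\partial\mathcal R(x).
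\]
Since $\partial\mathcal R$ is monotone and $\sigma_tz_t=\sqrt{\mu_t}\zeta_t/\X_t$,
\[
\sum_t\frac{v_t\X_t}{x_t\widehat x_t}\,d_t^2\le\sum_t\chi_td_t,\qquad\chi_t=-\frac{(e_t-v_t)u_t}{\widehat x_t}-\frac{\sqrt{\mu_t}\,\zeta_tu_t}{\X_t\widehat x_t}+\frac{r_t}{\widehat x_t}.
\]
Using $\sqrt{v_t}|\zeta_t|\le\sqrt\eps\,v_t+\zeta_t^2/\sqrt\eps$ and $|u_t|\le b_0$, one obtains
\[
\|d\|_v^2\le C\sqrt\eps\,\|u\|_v\|d\|_v+C\eps^{-1/2}\sum_tA_t|d_t| .
\]
Each term $C\eps^{-1/2}A_t|d_t|$ is at most $v_td_t^2/4+C\eps^{-1}A_t^2/v_t$. As $|d_t|\le b_0$, it is also at most $C\eps^{-1}A_t$. Hence
\begin{equation}\label{eq:step1}
\|d\|_v\le C\sqrt\eps\,\|u\|_v+C\sqrt{S/\eps},\qquad S=\sum_t\min(A_t^2/v_t,A_t).
\end{equation}
By independence and the inequality $e^y\le1+ye^y$,
\begin{equation}\label{eq:S}
\E e^{S/4}\le\prod_t\Big(1+\frac{\E[A_t^2e^{A_t/4}]}{4v_t}\Big)\le\exp\Big(C\sum_t\frac1{v_t}\Big).
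\end{equation}

\emph{Step 2: from predictable to constant variances.}
This step uses Maurey's device of writing a martingale with bounded variances as the average of two Gaussian vectors (see~\cite{el}). Define
\[
\zeta_t^0=\frac{\zeta_t+\sqrt{\vartheta_t}\,\beta_t}{\sqrt{1+\vartheta_t}},\qquad\zeta_t^1=\frac{\sqrt{\vartheta_t}\,\zeta_t-\beta_t}{\sqrt{1+\vartheta_t}},\qquad g_t^\pm=\sqrt{\vartheta_t}\,\zeta_t^1\pm\sqrt{4\eps-\vartheta_t}\,\beta_t' .
\]
Then $z=\zeta^0+(g^++g^-)/2$. The variable $\vartheta_t$ is $\mathcal G_{t-1}$-measurable. So, for either sign, the conditional law of $(\zeta_t^0,g_t^\pm)$ given $\mathcal G_{t-1}$ is $\mathcal N(0,\mathrm{diag}(1,4\eps))$. Each pair $(\zeta^0,g^\pm)$ therefore has the law considered in Lemma~\ref{lem:gauss}. By~\eqref{eq:coco} and the convexity of $\Gamma$ in its second argument,
\begin{equation}\label{eq:step2}
\|x(z)-x(\zeta^0)\|_v\le C\sqrt{\Gamma(\zeta^0,g^+)+\Gamma(\zeta^0,g^-)}\le C\eta\rho+Z,
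\end{equation}
with $Z$ sub-Gaussian.

\emph{Step 3: conclusion.}
The variable $\big|\|x(\zeta^0)-\X\|_v-\rho\big|$ is sub-Gaussian. With~\eqref{eq:step1}, \eqref{eq:step2} and $\sqrt\eps\le\eta$, this gives
\[
\big|\|u\|_v-\rho\big|\le C\eta\|u\|_v+C\eta\rho+C\sqrt{S/\eps}+Z',
\]
with $Z'$ sub-Gaussian. Bound $\|u\|_v$ by $\rho+\big|\|u\|_v-\rho\big|$ and absorb the last term, which is possible for small $\eta_0$. One obtains $\Xi\le C\sqrt{S/\eps}+2Z'$. The claim follows from~\eqref{eq:S} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Let $\omega\in\mathcal W$ be deterministic and $v=(1-\eps)\omega$, so that $v_t\ge\psi_*/2$. For each $\lambda\in\Lambda$, apply Lemma~\ref{lem:stable} to the two sequences of exposures
\[
e_t=v_t\qquad\text{and}\qquad e_t=\min\{\max(\Psi_t,v_t),(1+4\eps)v_t\}.
\]
Let $\Xi_*(\omega,N)$ be the largest of the $2K$ resulting variables. The function
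\[
F(\omega,N)=c\,\eps\,\Xi_*^2-C\sum_t1/v_t
\]
is bounded below and satisfies $\E e^{F(\omega,N)}\le2CK$. Now substitute the actual vector $w$ for $\omega$. By~\eqref{eq:transfer} and Proposition~\ref{prop:fluct}(i),
\begin{equation}\label{eq:Xi}
\E\,\Xi_*^2\le C\eps^{-1}(\Info+\log K+\log T).
\end{equation}

For the actual $w$, the first sequence of exposures gives the training sample. By~\eqref{eq:sandwich} and $\eps\le1/10$, one has $v_t\le\Psi_t\le e^{2\eps}v_t/(1-\eps)\le(1+4\eps)v_t$, so the second sequence gives exactly the full data $(Y,\Psi)$. Put
\[
r_\lambda^{\rm tr}=\|\widehat x(Y^{\rm tr},v;\lambda)-\X\|_v,\qquad r_\lambda=\|\widehat X(\lambda)-\X\|_v .
\]
Both numbers lie within $C_1\eta\rho(v,\lambda)+\Xi_*$ of $\rho(v,\lambda)$. For small $\eta_0$, each is therefore at most $1+C\eta$ times the other, plus $C\Xi_*$. After squaring, simultaneously for all $\lambda\in\Lambda$,
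\[
r_\lambda^2\le(1+C\eta)(r_\lambda^{\rm tr})^2+C\eta^{-1}\Xi_*^2,\qquad(r_\lambda^{\rm tr})^2\le(1+C\eta)r_\lambda^2+C\eta^{-1}\Xi_*^2 .
\]
Apply the first inequality at $\widehat\lambda$. Then apply~\eqref{eq:holdout} with $\delta=\eta$ and $\nu=w=v/(1-\eps)$. Finally apply the second inequality at a minimizer of $r_\lambda$. Together with~\eqref{eq:Xi}, this yields
\[
\E\,r_{\widehat\lambda}^2\le(1+C\eta)\,\E\min_{\lambda\in\Lambda}r_\lambda^2+\frac{C}{\eta\eps}\big(\Info+\log K+\log T\big).
\]
It remains to note that $r_\lambda^2\le\Loss_1(\widehat X(\lambda))\le(1+4\eps)r_\lambda^2$, and to insert $\eps=\eta^2/\log T$ and $\Info\le C\eps^{-2}\log^5T$. \qed

\end{document}
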